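# The error exponent and the optimal kernel scale of Gaussian RBF interpolation of class labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised embeddings are commonly extended to test data by Gaussian radial basis function (RBF) interpolation. Vural and Guillemot gave an exponential error bound for this scheme under a regularity condition on the interpolator, and recommended a kernel scale of order $N^{-1/n}$ for $N$ samples in dimension $n$. In this work, we determine what the scheme achieves when the embedding sends each class to a single point, as label encoding does. We consider two separated classes with regular densities in dimension $n\ge3$. For scales $\sigma$ between $N^{-1/n}$ and $N^{-1/(2n)}$, up to logarithmic margins, the misclassification probability is $\exp(-\Theta(\min\{N^2\sigma^{2n},\sigma^{-4}\}))$. Over all scales of polynomial size, the smallest error is $\exp(-\Theta(N^{4/(n+2)}))$, and it requires $\sigma\asymp N^{-1/(n+2)}$. The exponential rate is therefore out of reach, although an arbitrarily small deformation of the embedding restores it. The matching upper bound rests on a large deviation estimate for the locality of Gaussian interpolation at random nodes.

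**Keywords:** Supervised manifold learning, classification, out-of-sample extensions, RBF interpolation, large deviations

## 1. Introduction

A nonlinear supervised embedding assigns coordinates only to the training samples, so its classification performance depends on the function that extends it to new data. Vural and Guillemot (2018) studied this dependence. They bounded the misclassification probability by a quantity exponentially small in the number $N$ of samples, provided that the interpolator is regular enough relative to the separation margin. For the Gaussian kernel $e^{-r^2/\sigma^2}$, they optimized this condition and arrived at a scale of order $N^{-1/n}$, the typical distance between samples in $\mathbb R^n$. They also argued that an embedding which pursues separation alone may generalize poorly. Örnek and Vural (2019) built an algorithm on this principle.

These conclusions are drawn from a sufficient condition. They leave open whether a better analysis would give the exponential rate without it, and whether the scale that optimizes the condition also optimizes the error. In this work, we answer both questions negatively. We study embeddings that collapse each class to one point, and we find the order of the error exponent for every pair of separated classes with regular densities.

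In Section 2, we present the performance bounds. Two rare events govern the error. In the first, the test sample lies in an empty ball of radius about $\sigma^2N^{1/n}$. In the second, about $\sigma^{-2}$ correctly labeled samples lie almost on a line, and the interpolator carries their label along this line into the other class. The two probabilities are $\exp(-\Theta(N^2\sigma^{2n}))$ and $\exp(-\Theta(\sigma^{-4}))$, and they balance at $\sigma=N^{-1/(n+2)}$.

In Section 3, we show that no other arrangement of the samples does comparable damage at a smaller cost in probability. This is the main technical step. The usual stability estimates based on the separation of the nodes are of no use here, because nearly coincident samples are far more likely than the events we must control. We conclude in Section 4, and the proofs are in the appendices.

## 2. Performance bounds for collapsed embeddings

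### 2.1 Notation and problem formulation

Consider two classes with probability measures $\nu_1,\nu_2$ on $\mathbb R^n$, where $n\ge3$. We assume that their supports $\mathcal M_1,\mathcal M_2$ are compact and disjoint and have nonempty interiors. We also assume that each $\nu_l$ has a density bounded by $C_0$, and that
$$\nu_l(B_r(x))\ge c_0r^n\qquad(x\in\mathcal M_l,\ 0<r\le1).\tag{1}$$
By Lebesgue differentiation, the density is then bounded below almost everywhere on $\mathcal M_l$. Uniform measures on two disjoint convex bodies are an example. We normalize so that $\mathcal M_1\cup\mathcal M_2$ contains the origin and has diameter at most $1$. Only distances enter the problem, so $\mathbb R^n$ may be an affine subspace of any Hilbert space.

The training set $X=\{x_i\}$ consists of $N$ independent samples from each class. We call an embedding *collapsed* if it maps the two classes to two distinct points. Label encoding is collapsed. So is the one-dimensional supervised Laplacian eigenmap when the within-class and between-class graphs are regular and each class is connected. Indeed, the vector $y$ of signed labels then satisfies $L_wy=0$ and $L_by=2y$, so it is the bottom eigenvector of $L_w-\mu L_b$.

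Interpolation is linear in the data. For a collapsed embedding, both the linear classifier and the nearest neighbor classifier in the domain of embedding therefore reduce to the following rule. Fix real numbers $a_1<\theta<a_2$, and set $y_i=a_l$ when $x_i$ belongs to class $l$. Let
$$f(x)=\sum_ic_i\,e^{-|x-x_i|^2/\sigma^2},\qquad f(x_i)=y_i\ \text{ for all }i.$$
The estimated class $\hat C(x)$ is $2$ if $f(x)>\theta$, and $1$ otherwise. We study
$$P_e(N,\sigma)=\tfrac12\sum_{l=1}^2P_{X,\;x\sim\nu_l}\big(\hat C(x)\ne l\big),$$
where the test sample $x$ is independent of $X$.

Fix any $\kappa\ge1$, and put
$$\sigma_*=N^{-1/(n+2)}.$$
The letters $c,C$ denote positive constants that may depend on $n,\nu_l,a_l,\theta,\kappa$, but not on $N$ or $\sigma$. The bounds on $P_e$ hold for all sufficiently large $N$, uniformly over the stated scales.

### 2.2 Lower bounds on the misclassification probability

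We begin with small scales.

**Theorem 1.** *If $N^{-\kappa}\le\sigma\le\sigma_*$, then*
$$P_e(N,\sigma)\ge\exp\big(-C(N^2\sigma^{2n}+\log^{2n}N)\big).$$

The proof is in Appendix B.1. The exponent is the square of $N\sigma^n$, the number of samples per kernel volume. The square appears because the samples influence the interpolator up to a distance of about $\sigma^2N^{1/n}$, which may be much larger than $\sigma$. At $\sigma\asymp N^{-1/n}$, the theorem shows that the error decays at best quasi-polynomially.

Theorem 1 favors a large scale. The next result limits this gain.

**Theorem 2.** *If $\sigma_*\le\sigma\le N^\kappa$, then*
$$P_e(N,\sigma)\ge\exp\big(-C(\sigma^{-4}+N^{2/n}\log^3N)\big).$$

The proof is in Appendix B.2. Near $\sigma_*$, it places $m\asymp\sigma^{-2}$ samples of one class within distance $e^{-Cm}$ of a line that meets the other class. This event has probability $e^{-\Theta(m^2)}$. The interpolator is then nearly constant along the line, even where the line passes through densely sampled parts of the other class.

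### 2.3 A matching upper bound

We first control an analytic function that vanishes at the samples near a test point.

**Lemma 3.** *There are constants $c_1>0$ and $\Lambda\ge2$ with the following property. Let $x\in\mathcal M_l$ and $0<r\le1$, and let $k$ be an integer with $1\le k\le c_1rN^{1/n}$. With probability at least $1-3e^{-cNr^n}$, every entire function $h$ that is real on $\mathbb R^n$ and vanishes at the samples of class $l$ satisfies*
$$|h(x)|\le e^{-k}\sup\{|h(z)|:z\in\mathbb C^n,\ |z-x|\le\Lambda r\}.$$

The lemma is proved in Appendix B.3. To apply it to $f-a_l$, we need a bound on the growth of $f$ that fails only with probability $e^{-c/\sigma^4}$. Section 3 supplies this bound, and we obtain the following.

**Theorem 4.** *If $N^{-1/n}\log N\le\sigma\le cN^{-1/(2n)}$, then*
$$P_e(N,\sigma)\le\exp\big(-c\min\{N^2\sigma^{2n},\sigma^{-4}\}\big).$$

The proof is in Appendix B.4.

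### 2.4 The optimal scale of the Gaussian kernel

The three theorems combine into our main result.

**Theorem 5.** *If $N^{-1/n}\log N\le\sigma\le N^{-1/(2n)}/\log N$, then*
$$-\log P_e(N,\sigma)\asymp\min\{N^2\sigma^{2n},\sigma^{-4}\}.$$
*At every other scale in $[N^{-\kappa},N^\kappa]$, we have $-\log P_e(N,\sigma)\le CN^{2/n}\log^4N$. Consequently,*
$$\inf_{N^{-\kappa}\le\sigma\le N^\kappa}P_e(N,\sigma)=\exp\big(-\Theta(N^{4/(n+2)})\big),$$
*and a sequence of scales in this interval attains an exponent of this order if and only if $\sigma\asymp N^{-1/(n+2)}$.*

The proof is in Appendix B.5. The best exponent is of order $N^{4/5}$ in dimension three and $N^{1/2}$ in dimension six. The loss is caused by the collapse of the classes, as the next statement shows.

**Proposition 6.** *For every $\eta>0$, there are a function $G$ and a scale $\sigma_0$, both independent of $N$, such that $|G-a_l|\le\eta$ on $\mathcal M_l$ and the following holds. If the embedding $y_i=G(x_i)$ is interpolated at scale $\sigma_0$ and thresholded at $\theta$, then the misclassification probability is at most $e^{-cN}$ for all large $N$.*

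This is proved in Appendix B.6. Two embeddings with almost equal coordinates and margins can thus have different optimal rates.

**Remark.** Some lower limit on $\sigma$ is necessary in Theorem 5. If $\theta=0$ and $\sigma\to0$ with $N$ fixed, the classifier tends to the nearest neighbor rule in the original space, whose error is exponentially small. The assumption $n\ge3$ is also needed. For $n=1$ and $n=2$, our proof gives errors at most $e^{-cN}$ and $e^{-cN/\log^2N}$, respectively, at $\sigma=cN^{-1/(2n)}$ (Appendix C.5).

### 2.5 Relation to previous results

The RBF bounds of Vural and Guillemot (2018) assume an inequality between the margin, the coefficient magnitudes and the Lipschitz constant of the kernel. Theorem 5 does not contradict them. It shows that the exponential conclusion cannot be kept without an assumption of this kind, even for two disjoint balls and an optimally tuned scale. Together with Proposition 6, it turns their warning against excessive separation into a separation of convergence rates.

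Exponential rates under hard margin conditions are known for regularized, plug-in and stochastic gradient methods (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007; Pillaud-Vivien et al., 2018; Cabannes and Vigogna, 2023). These results do not cover exact Gaussian interpolation of the labels. Medvedev et al. (2024) consider Gaussian interpolation with a varying scale, for noisy regression and under a universality ansatz. Zhu and Lu (2026) study large deviations of the risk of high-dimensional ridgeless regression. In our setting the dimension is fixed and the labels have no noise.

In approximation theory, Gaussian interpolation has been analyzed for functions in the native space (Madych and Nelson, 1992), on grids (Hangelbroek et al., 2012), and in one variable (Platte and Driscoll, 2005; Yarotsky, 2013). Lemma 3 is a probabilistic form of the polynomial argument of Madych and Nelson. That Gaussian interpolation extrapolates far along a line is known from Yarotsky (2013) and Karvonen and Oates (2026). Theorem 2 shows that this effect survives among all the other samples, and Theorem 4 shows that it determines the error exponent above $\sigma_*$. We know of no earlier two-sided estimate of this exponent.

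## 3. Locality of Gaussian interpolation at random nodes

We now show that Gaussian interpolation is local at distances $r\gtrsim\max\{\sigma,\sigma^2N^{1/n}\}$, except on an event of probability about $e^{-c(r/\sigma)^4}$. The results of this section do not use those of Section 2.

### 3.1 Functions vanishing on a random set

Put $\delta=1/(4\sqrt n)$, $\rho=\frac12e^{-n/2}(\delta/4)^2$ and $Q_0=[-\rho,\rho]^n$. Let $\Delta$ be the open unit polydisc in $\mathbb C^n$.

**Definition 7.** A function $P$ holomorphic in $\Delta$ is an *$i$-annihilator of cost $A$* for a finite set $Y\subset Q_0$ if

- $P=0$ on $Y$,
- $|P(z)|\le1$ for $|z|\le\frac12$, and
- $|P(z)|\ge e^{-A}$ whenever $|z|\le\frac12$ and $|z_i|\ge\delta$.

A product of annihilators annihilates the union of the sets, and the costs add. Any $m$ points have an annihilator of cost $Cm$, namely the product of the factors $(z_i-u)/2$ over their $i$-th coordinates $u$. Random points are much cheaper.

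**Lemma 8.** *Let $m,d$ be positive integers with $d\ge m^{1/n}$, and fix $i$. Draw $m$ independent uniform points in $Q_0$. Except with probability at most*
$$\exp\big(Cm-cm(d^n/m)^{1/(n-1)}\big),$$
*some subset containing at least half of the points has an $i$-annihilator of cost $Cd$.*

The proof is in Appendix C.1. It conditions on the $i$-th coordinates and works however tightly these are clustered. Repeated halving gives the next lemma, proved in Appendix C.2.

**Lemma 9.** *Draw $L$ independent points in $\mathbb R^n$, each with density at most $M/L$, and let $Y$ be the set of those in $Q_0$. For every $D\ge1$, with probability at least $1-(n+1)e^{-D^2}$, the set $Y$ has an $i$-annihilator of cost $C(D+M^{1/n})$ for every $i$.*

An additional cost of order $D$ thus reduces the failure probability to order $e^{-D^2}$. This square is the source of the exponent $\sigma^{-4}$ in Theorem 4.

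### 3.2 Bounds on the norm of the interpolator

Let $H_\sigma$ be the complex reproducing kernel Hilbert space of the Gaussian kernel, with norm $\|\cdot\|$ (see Appendix A). We call a random subset of the real unit ball *admissible* if it consists of at most $2N$ independent points, each with density at most $2C_0$.

**Theorem 10.** *There is a constant $C_*\ge2$ with the following property. Let $X$ be admissible, let*
$$C_*\max\{\sigma,\sigma^2N^{1/n}\}\le r\le1,$$
*and put $U=\{z\in\mathbb C^n:\operatorname{dist}(z,X)<3r\}$. With probability at least $1-Cr^{-n}e^{-c(r/\sigma)^4}$, every bounded holomorphic function $h$ on $U$ agrees on $X$ with some $F\in H_\sigma$ such that*
$$\|F\|\le C\sigma^{-n-1}e^{r^2/(2\sigma^2)}\sup_{z\in U}|h(z)|\,e^{-2|\operatorname{Im}z|^2/\sigma^2}.$$

The proof is in Appendix C.3. Since $h$ is needed only near the samples, it may be defined separately near each class. This gives the following bound, proved in Appendix C.4.

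**Corollary 11.** *Let $X\subset\mathcal M_1\cup\mathcal M_2$ be admissible, and let $\sigma\le cN^{-1/(2n)}$. With probability at least $1-Ce^{-c/\sigma^4}$, the RBF interpolator taking the value $a_l$ on $X\cap\mathcal M_l$ has norm at most $C\sigma^{-n}$.*

## 4. Conclusions

We have determined the order of the error exponent for Gaussian RBF extensions of collapsed embeddings. In dimension $n\ge3$, the optimal polynomial scale is $N^{-1/(n+2)}$ and the optimal error is stretched exponential. It is set by a balance between empty balls and nearly collinear samples.

Our analysis concerns exact interpolation, with a scale fixed before the samples are drawn, and classes that are full-dimensional in a common affine subspace. It does not settle the case of data-dependent scales or of curved class supports. The logarithmic gap in dimension two also remains open.

## Appendix A. Auxiliary results

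For a polynomial $p$, let $|p|_1$ denote the sum of the absolute values of its coefficients.

**The Gaussian space** (Steinwart et al., 2006). The space $H_\sigma$ consists of the entire functions on $\mathbb C^n$ for which
$$\|g\|^2=\Big(\frac2{\pi\sigma^2}\Big)^n\int_{\mathbb C^n}|g(z)|^2e^{-4|\operatorname{Im}z|^2/\sigma^2}\,dz<\infty.\tag{2}$$
For real $t$, the function $K_t(z)=\exp(-\sum_j(z_j-t_j)^2/\sigma^2)$ has norm one and satisfies $g(t)=\langle g,K_t\rangle$. The RBF interpolator has the least norm among the functions with the prescribed values. For $z\in\mathbb C^n$ and real $s,t$,
$$|g(z)|\le\|g\|e^{2|\operatorname{Im}z|^2/\sigma^2},\qquad|g(s)-g(t)|\le\sqrt2\,\|g\|\,|s-t|/\sigma,\tag{3}$$
$$|K_t(z)|\,e^{-2|\operatorname{Im}z|^2/\sigma^2}=e^{-|z-t|^2/\sigma^2}.\tag{4}$$
Moreover, $\|z^\alpha K_0\|^2=\alpha!\,(\sigma^2/2)^{|\alpha|}$. Hence, if $\deg p\le k$,
$$\|pK_0\|\le|p|_1\max\{1,\sigma\sqrt k\}^k.\tag{5}$$

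**The Remez inequality** (Brudnyi and Ganzburg, 1973). If $V\subset\mathbb R^n$ is a convex body and $p\neq0$ is a real polynomial of degree at most $k$, where $k\ge1$, then for every $\tau>0$,
$$\big|\{x\in V:|p(x)|\le\tau^k\sup\nolimits_V|p|\}\big|\le4n\tau|V|.\tag{6}$$
We also use that $|p|_1\le C^k\sup_Q|p|$ for a fixed cube $Q$ centered at the origin. This follows by expanding $p$ in products of Chebyshev polynomials.

**The net theorem** (Blumer et al., 1989). Consider a suitably measurable family of sets of VC dimension at most $v$. The probability that $N'\ge\max\{v,16\}$ independent samples miss some member of measure greater than $1/2$ is at most $2(2eN'/v)^v2^{-N'/4}$.

**Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). Let $\Phi$ be plurisubharmonic on $\mathbb C^n$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial u=g$ has a solution with
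$$\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.\tag{7}$$

## Appendix B. Proofs of the results in Section 2

### B.1 Proof of Theorem 1

Suppose that $\theta\ge0$, so that $a_2>0$. If $\theta<0$, the same argument applies in class 1 with the signs reversed.

*A three-point configuration.* At scale one, interpolate the value $1$ at the points $0$ and $\pm e_1/2+e_2/4$. Put $\alpha=e^{-5/16}$ and $\beta=e^{-1}$. The coefficient of the first point is
$$b_0=\frac{1+\beta-2\alpha}{1+\beta-2\alpha^2}<-0.3,$$
and the other two coefficients equal $(1-b_0)/(2\alpha)$. The value of this interpolator at $-4e_2$ is
$$e^{-16}\big(b_0+(1-b_0)e^{-2}\big)<0.$$
By continuity, there is $\gamma\in(0,1)$ such that, if each of the four points moves by at most $\gamma$, the value stays below $-\gamma$ and the inverse of the kernel matrix stays bounded.

*An empty ball.* Let $w$ be an interior point of $\mathcal M_2$, and put $r=\sigma\log N+C_*\sigma^2N^{1/n}$. Since $\sigma\le\sigma_*$ and $n\ge3$, we have $r\to0$.

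Set aside three samples of class 2, and let $X_0$ be the remaining samples. The event $X_0\cap B_{5r}(w)=\emptyset$ has probability at least $e^{-CNr^n}$. Conditionally on it, $X_0$ is admissible. Theorem 10 and Corollary 11 both apply, and their conclusions hold together with conditional probability at least $1/2$.

Let $f_0$ be the interpolator on $X_0$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{K_x:x\in X_0\}$. A real point $t\in B_r(w)$ is at distance at least $r$ from $U$. The function $\Pi K_t$ is the least-norm interpolator of $K_t$ on $X_0$, so Theorem 10 and (4) give
$$\|\Pi K_t\|\le C\sigma^{-n-1}e^{-r^2/(2\sigma^2)}\le CN^{\kappa(n+1)}e^{-\frac12\log^2N}.$$
Since $\|f_0\|\le CN^{\kappa n}$, both $\|\Pi K_t\|$ and $f_0(t)=\langle f_0,\Pi K_t\rangle$ are $o(1)$, uniformly on $B_r(w)$.

*Misclassification.* Scale the four-point configuration by $\sigma$ and translate it by $w$. With probability at least $c\sigma^{4n}$, the three reserved samples $p_1,p_2,p_3$ and a test sample $x\sim\nu_2$ lie within $\gamma\sigma$ of the respective positions. All four are then in $B_r(w)$. The full interpolator has the form
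$$f=f_0+\sum_{i=1}^3b_i(K_{p_i}-\Pi K_{p_i}).$$
The system for the $b_i$ has matrix $(K_{p_i}(p_j))+o(1)$, and each entry of its right-hand side is $a_2+o(1)$. Hence $f(x)\le-\gamma a_2+o(1)<\theta$, and $x$ is misclassified.

We conclude that $P_e\ge c\sigma^{4n}e^{-CNr^n}$. The theorem follows because $\sigma\ge N^{-\kappa}$ and
$$Nr^n\le C(N\sigma^n\log^nN+N^2\sigma^{2n})\le C(\log^{2n}N+N^2\sigma^{2n}).\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Choose balls $B_{2\gamma}(w_l)\subset\mathcal M_l$, and rotate the axes so that $w_2-w_1=t_0e_1$ with $0<t_0\le1$. Let $k=\lceil n(2N)^{1/n}\rceil$, so that the polynomials of degree at most $k$ form a space of dimension greater than $2N$. Put
$$W=\sigma^{-2}+k\log N,\qquad m=\lceil T_1W\rceil,\qquad\varepsilon=(2+\sigma^2m)^{-T_2m}.$$
The constants $T_1,T_2\ge1$ will be chosen large. Until Step 4, the other constants do not depend on them, provided $N$ is large. Note that $m=o(N)$. Set aside $m$ samples of class 1, and let $X_0$ be the remaining samples. Superscripts denote coordinates.

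*Step 1: choice of a line.* Let $V=B_2(w_1)$. For each $x_j\in X_0$, condition on the other points of $X_0$, and take a polynomial of degree at most $k$ that vanishes on them and has supremum $1$ on $V$. By (6), its modulus at $x_j$ is at least $N^{-2k}$, except with probability $C/N^2$. Hence, with probability at least $1/2$, the set $X_0$ has Lagrange polynomials $L_j$ of degree at most $k$ with $\sup_V|L_j|\le N^{2k}$.

Fix such an $X_0$. Fix also a polynomial $p$ of degree at most $k$ that vanishes on $X_0$ and has $\sup_V|p|=1$. Put $u_i=\gamma i/m$ for $1\le i\le m$. By (6) and a union bound, a uniform point $w\in B_{\gamma/2}(w_1)$ satisfies
$$|x_j^{(2)}-w^{(2)}|\ge N^{-2}\quad(x_j\in X_0),\qquad|p(w+u_ie_1)|\ge N^{-2k}\quad(1\le i\le m)$$
with probability $1-O(1/N)$. Fix such a $w$ and move the origin to it. The supports remain in the unit ball, which lies in $V$. In the new coordinates, $|p|_1\le C^k$ and $|L_j|_1\le C^kN^{2k}$.

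Let $E$ be the event that the reserved samples $\xi_i$ and a test sample $x\sim\nu_2$ satisfy
$$|\xi_i-u_ie_1|\le\varepsilon\quad(1\le i\le m),\qquad|x-t_0e_1|\le\varepsilon.$$
Its conditional probability is at least $(c\varepsilon^n)^{m+1}$. We show that $x$ is misclassified on $E$.

*Step 2: the norm of $f$.* Let
$$G_0=a_1(\sqrt\pi\sigma)^{-n}\int_{|t|\le R}K_t\,dt,\qquad R=1+\sigma\sqrt{2\log(1/\varepsilon)}.$$
Then $|G_0-a_1|\le C\varepsilon$ on the real unit ball, and $\|G_0\|\le C(R/\sigma)^n\le CN^n$. Define
$$F_0(z)=G_0(z)+z_2K_0(z)\sum_{x_j\in X_0}\frac{y_j-G_0(x_j)}{x_j^{(2)}K_0(x_j)}\,L_j(z).$$
This function takes the correct values on $X_0$, and it equals $G_0$ on the first axis. By (5) and $\sigma\le N^\kappa$, we have $\|F_0\|\le e^{CW}$. By (3), $|F_0(\xi_i)-a_1|\le e^{Cm}\varepsilon$.

To remove these residuals, consider
$$g_i(z)=K_0(z)\,p(z)\prod_{j\ne i}(z_1-\xi_j^{(1)}).$$
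It vanishes at every sample other than $\xi_i$, and (5) gives $\|g_i\|\le(2+\sigma^2m)^{Cm}$. For large $T_2$, we have $|p(\xi_i)|\ge\frac12N^{-2k}$ and
$$\prod_{j\ne i}|\xi_i^{(1)}-\xi_j^{(1)}|\ge\Big(\frac\gamma{2m}\Big)^{m-1}(i-1)!\,(m-i)!\ge c^m.$$
Thus $|g_i(\xi_i)|\ge e^{-Cm}$. The function $F_0+\sum_i(a_1-F_0(\xi_i))g_i/g_i(\xi_i)$ interpolates all the labels. By minimality of $f$, for large $T_2$,
$$\|f\|\le e^{CW}+(2+\sigma^2m)^{Cm}\varepsilon\le e^{CW}+1.$$

*Step 3: extrapolation along the line.* Put $h(\zeta)=f(\zeta e_1)-a_1$. By (3), $|h(u_i)|\le e^{Cm}\varepsilon$, and $|h|\le e^{C_1W}$ on the circle $|\zeta|=4$, where $C_1$ does not depend on $T_1$ or $T_2$. Hermite's interpolation formula reads
$$h(t_0)=\sum_ih(u_i)\prod_{j\ne i}\frac{t_0-u_j}{u_i-u_j}+\frac1{2\pi\mathrm i}\oint_{|\zeta|=4}\frac{h(\zeta)}{\zeta-t_0}\prod_j\frac{t_0-u_j}{\zeta-u_j}\,d\zeta.$$
Since $t_0$ and all the $u_j$ lie in $[0,1]$, it gives
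$$|h(t_0)|\le e^{Cm}\varepsilon+2\cdot3^{-m}e^{C_1W}.$$
Take $T_1=C_1+1$ and $T_2$ large. Then $h(t_0)=o(1)$, and (3) gives $f(x)=a_1+o(1)<\theta$.

*Step 4: the probability.* We have shown that $-\log P_e\le Cm^2\log(2+\sigma^2m)$. If $\sigma^{-2}\ge k\log N$, then $\sigma^2m\le C$, and the bound is $C\sigma^{-4}$. Otherwise $m\le Ck\log N$, and the bound is $CN^{2/n}\log^3N$. $\blacksquare$

### B.3 Proof of Lemma 3

Let $B=B_r(x)$. By (1) and Chernoff's bound, except with probability $e^{-cNr^n}$, the number $N'$ of samples of class $l$ in $B$ is at least $c_0Nr^n/2$. Given $N'$, these samples are independent with density at most $C/|B|$.

By (6), there is a constant $\tau\in(0,1)$ such that, for every nonzero real polynomial $p$ of degree at most $k$, the set $\{|p|>\tau^k\sup_B|p|\}$ has conditional measure greater than $1/2$. These sets are positivity sets of polynomials of degree at most $2k$. Their VC dimension is therefore at most $(3k)^n\le(3c_1)^nNr^n$. If $c_1$ is small, the net theorem shows that, except with probability $2e^{-cNr^n}$,
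$$\sup_B|p|\le\tau^{-k}\max\{|p(x_i)|:x_i\in B\cap\mathcal M_l\}\qquad\text{for all such }p.\tag{8}$$

Put $\Lambda=e/\tau$, and let $S$ be the supremum in the statement. Let $p$ be the Taylor polynomial of $h$ at $x$ of degree $k$. Cauchy's estimate on complex lines through $x$ gives $|h-p|\le S\Lambda^{-k}$ on $B$. Hence $|p(x_i)|\le S\Lambda^{-k}$ at the samples in (8), and
$$|h(x)|=|p(x)|\le(\tau\Lambda)^{-k}S=e^{-k}S.\qquad\blacksquare$$

### B.4 Proof of Theorem 4

Fix $x\in\mathcal M_l$, and take
$$r=\frac{c_1}{4\Lambda^2}\sigma^2N^{1/n}\le1,\qquad k=\lfloor c_1rN^{1/n}\rfloor\ge1.$$
Then $2\Lambda^2r^2/\sigma^2=c_1rN^{1/n}/2$. Except with probability $Ce^{-c/\sigma^4}+3e^{-cN^2\sigma^{2n}}$, the conclusions of Corollary 11 and Lemma 3 both hold. Applying the lemma to $f-a_l$ and using (3), we obtain
$$|f(x)-a_l|\le C\sigma^{-n}e^{-k+2\Lambda^2r^2/\sigma^2}\le C\sigma^{-n}e^{-c\sigma^2N^{2/n}}\le CNe^{-c\log^2N}.$$
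For large $N$, the point $x$ is then classified correctly. The constants do not depend on $x$, so integration over $x$ completes the proof. $\blacksquare$

### B.5 Proof of Theorem 5

The inequality $N^2\sigma^{2n}\le\sigma^{-4}$ holds exactly when $\sigma\le\sigma_*$. In the first range of scales, $N^2\sigma^{2n}\ge\log^{2n}N$ and $\sigma^{-4}\ge N^{2/n}\log^4N$. The additional terms in Theorems 1 and 2 are thus absorbed, and these bounds match Theorem 4.

Below this range, Theorem 1 bounds the exponent by $C\log^{2n}N$. Above it, Theorem 2 bounds the exponent by $CN^{2/n}\log^4N$. Since $n\ge3$, both quantities are $o(N^{4/(n+2)})$, and $\sigma_*$ lies in the first range. Finally,
$$\min\{N^2\sigma^{2n},\sigma^{-4}\}=N^{4/(n+2)}\min\{(\sigma/\sigma_*)^{2n},(\sigma_*/\sigma)^4\}.\qquad\blacksquare$$

### B.6 Proof of Proposition 6

We may assume that $2\eta<\min_l|a_l-\theta|$. Let $G$ be the function (13) below, at a fixed scale $\sigma_0$ so small that (14) gives $|G-a_l|\le\eta$ on $\mathcal M_l$. Its interpolator $f$ at scale $\sigma_0$ is an orthogonal projection of $G$, so $\|f-G\|\le\|G\|$.

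Apply Lemma 3 to $f-G$, with $r=1$ and a fixed $k$ such that $e^{-k}\|G\|e^{2\Lambda^2/\sigma_0^2}\le\eta$. For each $x\in\mathcal M_l$, we obtain $|f(x)-a_l|\le2\eta$, except with probability $3e^{-cN}$. $\blacksquare$

## Appendix C. Proofs of the results in Section 3

### C.1 Proof of Lemma 8

Take $i=1$, and write points as $(u,v)\in\mathbb R\times\mathbb R^{n-1}$. Let $H^2$ be the Hardy space of $\Delta$, whose norm is the $\ell_2$-norm of the Taylor coefficients. By Cauchy–Schwarz, $|g(z)|\le2\|g\|_{H^2}$ for $|z|\le\frac12$. Let $\mu(v)\in\mathbb R^J$ be the vector of monomials in $v$ of degree at most $s$, where $J=\binom{s+n-1}{n-1}$.

We first prove a deterministic statement, using the elementary matrix factors of Potapov (1955).

**Lemma 12.** *Let $b\ge1$ be an integer with $J\ge2b$. Let $(u_i,v_i)$, $i\in T\cup T'$, be finitely many points of $Q_0$ with $|T'|\le b$, and let $u\in[-\rho,\rho]$. There is a real polynomial $q(\zeta,v)=a(\zeta)^\top\mu(v)$ that vanishes at all these points and satisfies*
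$$\|q\|_{H^2}\le1,\qquad|a(u)|^b\ge\prod_{i\in T}\frac{|u-u_i|}2.$$

*Proof.* Start from the $J\times J$ matrix polynomial $B(\zeta)=I$, and process the indices $i\in T$ in turn. At index $i$, choose a real rank-one orthogonal projection $\Pi_i$ that fixes the vector $B(u_i)\mu(v_i)$, and replace $B(\zeta)$ by
$$\Big(I-\Pi_i+\frac{\zeta-u_i}2\,\Pi_i\Big)B(\zeta).$$
This enforces $B(u_i)\mu(v_i)=0$ and preserves the earlier conditions. At the end, $B(\zeta)$ is a contraction for $|\zeta|\le1$, and $|\det B(u)|=\prod_{i\in T}|u-u_i|/2$.

Let $\lambda$ be the $(b+1)$-st largest singular value of $B(u)$. All singular values are at most $1$, so $|\det B(u)|\le\lambda^{J-b}\le\lambda^b$. The span of the first $b+1$ left singular vectors contains a unit vector $w$ orthogonal to $B(u_i)\mu(v_i)$ for all $i\in T'$.

Take $a(\zeta)=B(\zeta)^\top w$. Then $q$ vanishes at all the points, and $|a(u)|\ge\lambda$. Also, $\|q\|_{H^2}^2$ is the mean of $|a(\zeta)|^2$ over the unit circle, so it is at most $1$. $\blacksquare$

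We now prove Lemma 8. The argument combines a maximal volume selection (see Goreinov and Tyrtyshnikov, 2001) with the union bound used for sample compression (Floyd and Warmuth, 1995).

If $d\ge m$, the product annihilator suffices. Otherwise, put $b=\lceil m/d\rceil$, and choose an integer $s$ with $1\le s\le C(m/d)^{1/(n-1)}$ and $J\ge2b$. Condition on the first coordinates, and order them as $u_1<\dots<u_m$. The $v_j$ remain independent and uniform.

*Step 1: a polynomial adapted to the first coordinates.* Take as roots the numbers $u_b,u_{2b},\dots,u_{\lfloor m/b\rfloor b}$, and add copies of $0$ until there are exactly $d$ roots. Let $\omega(\zeta)$ be the product of the factors $(\zeta-t)/2$ over these roots $t$. Then
$$|\omega|\le\rho^d\ \text{ on }[-\rho,\rho],\qquad|\omega|\le2^{-d}\ \text{ for }|\zeta|\le\tfrac12,\qquad|\omega|\ge(\delta/4)^d\ \text{ for }|\zeta|\ge\delta.\tag{9}$$

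Let $R=\{j:\omega(u_j)\ne0\}$. Each $j\in R$ lies strictly between two consecutive multiples of $b$. Let $I_j$ be the set of indices strictly between these two multiples, so that $|I_j|<b$.

For $i\notin I_j$, round $i$ to a multiple of $b$ in the direction of $j$. The corresponding root is at least as close to $u_j$ as $u_i$ is, and each root is used at most $b$ times. Since all factors are at most $1$,
$$\prod_{i\notin I_j}\frac{|u_j-u_i|}2\ge|\omega(u_j)|^b.\tag{10}$$

*Step 2: selection of the subset.* Let $E_j\in H^2$ represent evaluation at $(u_j,v_j)$. Among all subsets of $R$, choose $S$ to maximize the Gram determinant of the vectors $E_j/\omega(u_j)^2$, $j\in S$. The empty determinant is $1$. Removing or adding one index shows that
$$\begin{aligned}\operatorname{dist}\big(E_j,\operatorname{span}\{E_i:i\in S\setminus\{j\}\}\big)&\ge\omega(u_j)^2&&(j\in S),\\ \operatorname{dist}\big(E_j,\operatorname{span}\{E_i:i\in S\}\big)&\le\omega(u_j)^2&&(j\in R\setminus S).\end{aligned}\tag{11}$$

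By the first line, the points of $S$ have Lagrange functions $g_j$ with $\|g_j\|_{H^2}\le\omega(u_j)^{-2}$. Put $g=\sum_{j\in S}\omega(u_j)^4g_j$. Since $m\le d^n\le e^{nd}$, the choice of $\rho$ gives
$$|g(z)|\le2m\rho^{2d}\le\tfrac12(\delta/4)^{4d}\qquad(|z|\le\tfrac12).$$
By (9), the function
$$P(z)=\omega(z_1)\big(\omega(z_1)^4-g(z)\big)$$
is a $1$-annihilator of cost $Cd$ for all the points except those indexed by $R\setminus S$.

*Step 3: few points are left.* Fix a deterministic set $S\subset R$ with $|R\setminus S|>m/2$, and condition also on $(v_i)_{i\in S}$. For $j\in R\setminus S$, apply Lemma 12 with $T=S\setminus I_j$, $T'=S\cap I_j$ and $u=u_j$. The resulting polynomial $q_j$ does not depend on $v_j$.

By (10), the coefficient vector of $q_j(u_j,\cdot)$ has norm at least $|\omega(u_j)|$. The supremum of $|q_j(u_j,\cdot)|$ on $[-\rho,\rho]^{n-1}$ is therefore at least $C^{-s}|\omega(u_j)|$.

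On the other hand, $q_j$ has norm at most one and vanishes at the points of $S$. If the second line of (11) holds at $j$, then
$$|q_j(u_j,v_j)|\le\omega(u_j)^2\le e^{-d}|\omega(u_j)|.$$
By (6), this has probability at most $Ce^{-d/s}$. These events are conditionally independent for $j\in R\setminus S$. Summing over the at most $2^m$ choices of $S$, we find that the selected set leaves more than $m/2$ points with probability at most $2^m(Ce^{-d/s})^{m/2}$. Since $d/s\ge c(d^n/m)^{1/(n-1)}$, the lemma follows. $\blacksquare$

### C.2 Proof of Lemma 9

Suppose that a property of $m$-point subsets of $Q_0$ has probability $p$ under uniform sampling. Since $|Q_0|\le1$, the expected number of $m$-point subsets of $Y$ with this property is at most
$$\binom Lm(M/L)^mp\le(eM/m)^mp.$$
In particular, $|Y|\le m_*:=\lceil\max\{e^2M,D^2\}\rceil$, except with probability $e^{-D^2}$.

For $m\ge1$, put
$$t_m=C_2\big(1+D^2/m+\log_+(M/m)\big),\qquad d_m=\lceil m^{1/n}t_m^{(n-1)/n}\rceil,$$
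with $C_2$ large. For a fixed $i$, the expected number of $m$-point subsets of $Y$ that fail the conclusion of Lemma 8 with $d=d_m$ is at most
$$(eM/m)^me^{Cm-cmt_m}\le e^{-D^2-m}.$$
Summing over $m$ and $i$, we see that no subset fails, except with probability $ne^{-D^2}$.

Now annihilate at least half of the remaining points repeatedly, until at most $D$ are left. These last points cost $CD$. The sizes $m$ met along the way lie in $(D,m_*]$ and decrease by a factor of at least two at each step. They satisfy
$$d_m\le CD(D/m)^{(n-2)/n}+Cm^{1/n}\big(1+\log_+(M/m)\big).\tag{12}$$
Since $n\ge3$, the first terms sum to at most $CD$. The second terms sum to at most $C(M^{1/n}+m_*^{1/n})\le C(M^{1/n}+D)$. The product of the annihilators has the required cost. $\blacksquare$

### C.3 Proof of Theorem 10

We use the method of singular weights (Bombieri, 1970; Berndtsson and Ortega-Cerdà, 1995), with a weight built from the annihilators.

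*Step 1: a weight for one cube.* Tile $\mathbb R^n$ by translates of $rQ_0$. At most $Cr^{-n}$ of them meet the unit ball. Rescale each of these to $Q_0$, and apply Lemma 9 with $M=4C_0Nr^n$ and $D=c_2r^2/\sigma^2$. Here $c_2$ is a small constant, and $C_*$ is then taken large, so that in particular $D\ge1$. With the probability stated in the theorem, every cube has the annihilators $P_1,\dots,P_n$.

Consider a cube $Q$ that contains a sample, in its rescaled coordinates. The function
$$\varphi=n\log\Big(\frac1n\sum_i|P_i|^2\Big)$$
is plurisubharmonic and nonpositive for $|z|<\frac12$. If $\frac14\le|z|<\frac12$, then some $|z_i|\ge\delta$, and hence $\varphi\ge-A$, where
$$A=C(D+rN^{1/n})\le C(c_2+1/C_*)\,r^2/\sigma^2.$$
Define
$$\Psi=\begin{cases}\varphi+3A,&|z|\le\frac14,\\ \max\{\varphi+3A,\ 16A|z|^2\},&\frac14<|z|<\frac12,\\ 16A|z|^2,&|z|\ge\frac12.\end{cases}$$
The maximum equals its first entry when $16|z|^2<2$, and its second entry when $16|z|^2>3$. Thus $\Psi$ is plurisubharmonic on $\mathbb C^n$. The function $\psi_Q=\Psi-16A|z|^2$ is at most $3A$, and it vanishes for $|z|\ge\frac12$.

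*Step 2: a global weight.* Return to the original coordinates, and let $\psi=\sum_Q\psi_Q$. The supports of the $\psi_Q$ have bounded overlap, and plurisubharmonicity is a local property. Hence $\psi\le CA$, and $\psi+CA|z|^2/r^2$ is plurisubharmonic. For small $c_2$ and large $C_*$, we obtain the following properties:

1. $\psi\le r^2/\sigma^2$, and $\psi+|z|^2/\sigma^2$ is plurisubharmonic.
2. $\psi=0$ wherever $\operatorname{dist}(z,X)\ge r$.
3. Near each $x\in X$, the function $e^{-\psi}$ is at least a positive multiple of $|z-x|^{-2n}$, so it is not integrable there.

Put
$$\Phi=\psi+4|\operatorname{Im}z|^2/\sigma^2-2\log(1+|z|^2).$$
The function $4|\operatorname{Im}z|^2-2|z|^2$ is pluriharmonic. Since $\sigma\le\frac12$, the function $t/\sigma^2-2\log(1+t)$ is convex and increasing for $t\ge0$. Together with property 1, these facts show that $\Phi$ is plurisubharmonic.

*Step 3: the extension.* Let $S$ be the supremum in the theorem. Choose a smooth function $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le C/r$, equal to $1$ where $\operatorname{dist}(z,X)\le r$ and to $0$ where $\operatorname{dist}(z,X)\ge2r$.

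Apply (7) to $g=\bar\partial(\chi h)=h\,\bar\partial\chi$. This form is supported in a bounded set on which $\psi=0$. We obtain $u$ with $\bar\partial u=g$ and
$$\int|u|^2e^{-\psi}e^{-4|\operatorname{Im}z|^2/\sigma^2}\le Cr^{-2}S^2.$$
The function $F=\chi h-u$ is entire. Near a point of $X$, the function $u=h-F$ is holomorphic, so property 3 forces it to vanish at that point. Hence $F=h$ on $X$. Finally, (2) and property 1 give
$$\|F\|\le C\sigma^{-n}r^{-1}e^{r^2/(2\sigma^2)}S,$$
and $r\ge\sigma$. $\blacksquare$

### C.4 Proof of Corollary 11

Let $r_0=\operatorname{dist}(\mathcal M_1,\mathcal M_2)/10$. Let $a(t)=a_l$ when $\operatorname{dist}(t,\mathcal M_l)<5r_0$, and $a(t)=0$ elsewhere. As in Steinwart and Scovel (2007), we smooth this function with the kernel:
$$G=(\sqrt\pi\sigma)^{-n}\int_{\mathbb R^n}a(t)K_t\,dt.\tag{13}$$
Then $\|G\|\le C\sigma^{-n}$.

For every complex $z$, we have $\int K_t(z)\,dt=(\sqrt\pi\sigma)^n$. If $\operatorname{dist}(z,\mathcal M_l)<3r_0$, then $a(t)=a_l$ for $|t-\operatorname{Re}z|\le2r_0$. By (4),
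$$|a_l-G(z)|\,e^{-2|\operatorname{Im}z|^2/\sigma^2}\le C\sigma^{-n}\int_{|t|\ge2r_0}e^{-|t|^2/\sigma^2}dt\le Ce^{-2r_0^2/\sigma^2}.\tag{14}$$

For $\sigma\le cN^{-1/(2n)}$, Theorem 10 applies with $r=r_0$. Use the function $h$ that equals $a_l-G$ near $\mathcal M_l$. It yields $F$ with
$$\|F\|\le C\sigma^{-n-1}e^{-r_0^2/\sigma^2}\le C.$$
The function $G+F$ interpolates the labels, and the RBF interpolator has no larger norm. $\blacksquare$

### C.5 Dimensions one and two

In the proof of Theorem 4, the assumption $n\ge3$ enters only through Lemma 9.

For $n=1$, the product annihilator has cost $CN$. The conclusion of Corollary 11 then holds with probability one for $\sigma=cN^{-1/2}$, and Appendix B.4 gives an error of at most $e^{-cN}$.

For $n=2$, Lemma 8 holds unchanged, and the first terms in (12) sum to at most $CD\log N$. In the proof of Theorem 10 with $r=r_0$, we therefore take $D=c_2r_0^2/(\sigma^2\log N)$. At $\sigma=cN^{-1/4}$, Appendix B.4 gives an error of at most $e^{-cN/\log^2N}$.
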